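# Deep dendritic microcircuits need inhibition to arrive on time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dendritic microcircuit of Sacramento et al. (2018), interneurons cancel the top-down input to pyramidal cells, and what remains at equilibrium is a backpropagated error. However, two inputs that cancel at equilibrium need not arrive together. Here we ask how much error a deep circuit can carry without losing stability, and find a sharp threshold in the timing of these inputs. If interneurons are slower than pyramidal cells, stability forces the product of signal gain and error gain to vanish or explode exponentially with depth. For the published conductances it must vanish, and we determine the exponent within a factor of two. This holds for all widths and forward weights, with perfect lateral weights and exactly symmetric feedback. If interneurons are at least as fast, errors can cross any number of layers unattenuated. Under norm bounds on the weights, the nonlinear circuit then reaches the backpropagation updates from any initial state in time polynomial in depth. With general synaptic filters and axonal delays, the obstruction is governed by a single latency difference.

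## 1 Introduction

A cortical implementation of backpropagation (backprop) must carry errors through a long hierarchy of areas. Sacramento et al. (2018) proposed that the same pyramidal cells carry both activity and error. Each area contains interneurons that imitate the next area and subtract their imitation from its feedback. Once the imitation is exact, the network is called *self-predicting*. Its equilibrium then encodes backpropagated errors, to leading order in the feedback strength.

That analysis uses weak feedback, so errors shrink by a constant factor at each layer. Larger learning rates restore the mean update, but they amplify noise by the same factor. The obvious remedy is stronger feedback. At equilibrium this costs nothing, because a self-predicting network without a teacher cancels feedback of any strength.

Here we ask whether the dynamics permit this remedy. Interneurons learn what the next area will send, but no plasticity rule in the model teaches them when. If they lag, each change of activity leaks into the apical dendrites, travels down as an error, and climbs back as activity. We show that no choice of forward weights can contain this loop while preserving errors across many layers.

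We first prove the obstruction for slow interneurons. We then show that it disappears exactly when they match the speed of pyramidal cells, and prove convergence of the nonlinear circuit. Finally, we treat general temporal filters. Proofs are in the supplementary material (SM).

## 2 Dendritic microcircuits away from equilibrium

### 2.1 Neuron and network model

We use the noise-free model of Sacramento et al. with fixed, self-predicting weights and a constant input $u_0$. Let $u_k$ be the somatic voltages of pyramidal layer $k=1,\dots,N$. Let $q_k$ be those of the interneurons that imitate this layer and sit in layer $k-1$. Dividing the membrane equations by the resting conductances gives

$$\tau_k\dot u_k=f_k-u_k+v_k,\qquad \tau_I\dot q_k=f_k-q_k+\gamma(u_k-q_k),\tag{1}$$

with basal prediction $f_k=W_k\phi(u_{k-1})$ and top-down drive

$$v_k=(1+\gamma)B_k\big(\phi(u_{k+1})-\phi(q_{k+1})\big)\quad(k<N),\qquad v_N=\nu\,(y-u_N).\tag{2}$$

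Here $y$ is the target, and $W_k,B_k$ are the forward and top-down weights with conductance ratios absorbed. The population $q_1$ is added for uniform notation and projects nowhere. The transfer function is $C^2$ with $0<\phi'\le1$.

Hidden layers have $\tau_k=\tau_P$. In terms of the leak, basal, apical and interneuron dendritic conductances,

$$\tau_P=\frac1{g_{\rm lk}+g_B+g_A},\qquad \tau_I=\frac1{g_{\rm lk}+g_D}.$$

The original output cells have $\tau_N=1/(g_{\rm lk}+g_B)$, and we allow any $\tau_N\ge\tau_P$. Interneurons are nudged with strength $\gamma=\tau_Ig_{\rm som}\ge0$, and we write $\lambda=\gamma/(1+\gamma)$. The teacher has strength $\nu\ge0$, with $\nu=0$ when it is absent. Timing will enter through

$$m=\frac{1-\tau_P/\tau_I}{2-\lambda},\qquad \theta=1-m.\tag{3}$$

Thus $\theta<1$ exactly when $g_D<g_B+g_A$.

### 2.2 Error signals and round-trip gain

Let $u^-_k=W_k\phi(u^-_{k-1})$ be the feedforward pass, with $u_0^-=u_0$, and let $D_k=\operatorname{diag}\phi'(u_k^-)$. Define

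$$e_N=y-u_N^-,\qquad e_k=B_kD_{k+1}e_{k+1}.$$

Forward plasticity is driven by $\phi(u_k)-\phi(f_k)$, which is meant to approximate $\nu D_ke_k$. If $B_k=\beta W_{k+1}^T$, then $D_ke_k$ is $\beta^{N-k}$ times the backprop error.

The *silent state* $u=q=u^-$ is an equilibrium if the teacher is absent or the pattern has been learned ($y=u_N^-$). We call the circuit *stable* if its Jacobian there has no eigenvalue with positive real part.

An error that descends from layer $j$ to layer $k$ and returns as activity is multiplied by

$$\Omega_{kj}=(W_jD_{j-1}\cdots W_{k+1}D_k)\,(B_kD_{k+1}\cdots B_{j-1}D_j),\qquad \Omega_{kk}=I.$$

The *round-trip gain* $G_{kj}$ is the spectral radius of $\Omega_{kj}$. Unlike the two one-way gains, it does not depend on the voltage scale of each layer.

We call the feedback *adjoint* if there are symmetric positive definite matrices $M_k$ with

$$M_kB_kD_{k+1}=(W_{k+1}D_k)^TM_{k+1}.\tag{4}$$

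Symmetric feedback of any strength, $B_k=\beta_kW_{k+1}^T$ with $\beta_k>0$, is adjoint with $M_k=\beta_1\cdots\beta_{k-1}D_k$. For linear neurons, so are the least-squares inverses $B_k=\beta_k\Sigma_kW_{k+1}^T\Sigma_{k+1}^{-1}$ of target propagation, where $\Sigma_k$ are invertible activity covariances. In the norms defined by $M_k$, the gain $G_{kj}$ is the product of the forward signal gain and the backward error gain.

### 2.3 Comparison to previous work

Sacramento et al. analyse fixed points. They remark that their description extends away from equilibrium only if time constants match, but do not study a mismatch. They set $g_D=g_B$, which does not affect their fixed-point analysis and gives $\theta<1$ whenever $g_A>0$. Whittington and Bogacz (2019) relate the model to predictive coding. Haider et al. (2021) show that response lags corrupt plasticity, and compensate them with prospective firing.

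Greedy et al. (2022) and Max et al. (2024) report that the model transmits errors poorly in deep networks. Goemaere et al. (2025) identify a transient exponential decay in discretized predictive coding. To our knowledge, it has not been shown that stability forces attenuation in this circuit, or for which time constants. The conclusion resembles the conflict between stable memory and gradient flow found by Bengio et al. (1994) in recurrent networks.

Slow inhibition is a classical cause of oscillations (Wilson and Cowan, 1972; Kadmon et al., 2020). The closest stability analysis is that of Faye et al. (2023), who treat linear predictive coding hierarchies with the same weights in each layer. Our bounds allow unrelated matrices in different layers.

Several tools are borrowed. Our positivity lemma adapts the power bound for operators with unitary $\rho$-dilations (Sz.-Nagy and Foias, 1970). Our Lyapunov function combines the minimax view of excitation and inhibition (Seung et al., 1998) with Bregman energies (Wang and Benning, 2023). For symmetric feedback and instantaneous, unnudged interneurons, the hidden-layer dynamics reduce to those of Innocenti (2026), who proves energy descent in that case. The contrast between ballistic and diffusive error transport appears, for another model, in Seely and Gould (2026).

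## 3 Results

### 3.1 Slow interneurons force errors to vanish

**Theorem 1.** *Let $\tau_I>\tau_P$, and consider any stable circuit with adjoint feedback.*

*(a) If $\nu=0$ and $\tau_N\le\tau_I$, as holds for $g_D=g_B$, then*
$$G_{kj}<(1+1/m)^2\,\theta^{\,j-k}\qquad(1\le k<j<N).$$

*(b) For any $\nu$ and $\tau_N$, let $\Gamma=\max_{k\le j}G_{kj}$. Then*
$$G_{kj}\le C\,\Gamma^2\,\theta^{\,j-k}\qquad(1\le k<j\le N),$$
*where $C$ depends only on $\tau_P/\tau_I$ and $\lambda$.*

Part (a) assumes nothing about widths or weight magnitudes. It says that if forward signals survive the hierarchy, errors cannot. Without a teacher the silent state is the only equilibrium, and when the bound fails, almost no trajectory converges (see SM).

Part (b) shows that a permanent teacher does not remove the problem. Either the end-to-end gain is exponentially small, or some stretch of the hierarchy has exponentially large gain.

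The published conductances are $g_{\rm lk}=0.1$, $g_B=g_D=1$ and $g_A=g_{\rm som}=0.8$. They give $m=4/15$ and $\theta=11/15$. With these values a nudged interneuron has the same total conductance as a hidden pyramidal cell, so matching total conductances is not enough. The original continuous-time simulations have one hidden layer, where part (a) imposes no constraint.

### 3.2 Stability limits the alignment of arbitrary feedback

For random feedback, $\operatorname{tr}\Omega_{kj}$ measures how well the backward path is aligned with the forward path. Stability bounds the sum of these alignments.

**Theorem 2.** *Let $\nu=0$ and $\tau_N=\tau_I>\tau_P$. A stable circuit with $n$ hidden pyramidal cells and arbitrary feedback satisfies*
$$\sum_{1\le k\le j<N}\operatorname{tr}\Omega_{kj}\le\frac nm .$$

Suppose the hidden layers have equal width and each $\Omega_{kj}$ has mean eigenvalue at least one. Theorem 2 then allows at most $2/m-1$ hidden layers. For the published conductances, every such circuit with seven hidden layers is unstable.

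### 3.3 The obstruction disappears at equal time constants

**Theorem 3.** *Let the feedback be adjoint, with $G_{k,k+1}\le\theta^2$ for all $k$. Then, at every depth and for every $\nu\ge0$, all eigenvalues at the silent state have negative real part.*

This applies on both sides of the threshold. For slow interneurons, a uniform chain stably attains gain $\theta^{2\ell}$ across $\ell$ layers. The exponent in Theorem 1(a) is therefore correct within a factor of two. For $\tau_I\le\tau_P$ we have $\theta\ge1$, and unit gain is stable at any depth.

Together with Theorem 1(b), this locates the threshold. *Arbitrarily deep stable circuits with adjoint feedback, and with all round-trip gains between two fixed positive constants, exist if and only if*

$$g_D\ \ge\ g_B+g_A.\tag{5}$$

### 3.4 Fast and matched circuits compute backprop in polynomial time

Under (5), the feedback no longer has to be weak. It is enough that the nudging is polynomially weak in the depth.

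**Theorem 4.** *Suppose $\phi''$ is bounded, $\|W_k\|\le1$ for $k\ge2$, $|y-u_N^-|\le1$ and $\nu>0$. Start (1) at any distance $E_0$ from the silent state.*

*(a) Let $\tau_I<\tau_P$, $B_k=W_{k+1}^T$, $\inf\phi'>0$ and $\gamma\le\nu\le cN^{-3/2}$. For all $k$ and all $t\ge CN^2\log\frac{2+E_0}{\nu}$,*
$$|\phi(u_k)-\phi(f_k)-\nu D_ke_k|\le CN^{9/2}\nu^2 .$$

*(b) Let $\tau_I=\tau_P=\tau_N$ and $\nu\le1/(8N)$, and let the feedback be arbitrary with $\|B_k\|\le1$. For all $k$ and all $t\ge CN\log\frac{2+E_0}{\nu}$,*
$$|\phi(u_k)-\phi(f_k)-\nu D_ke_k|\le CN^{3}\nu^2 .$$

*The constants $c,C>0$ depend only on $\phi$, the time constants and, in (b), $\gamma$.*

Thus any backprop error that is not itself superpolynomially small can be represented by a signal of inverse-polynomial size, to any fixed relative accuracy.

The factor $N^2$ in (a) reflects a slow mode of the circuit. Suppose $\tau_I<\tau_P$, the feedback is adjoint, all $G_{k,k+1}\le1$, and $G_{1N}\ge1/2$. For large $N$ the Jacobian then has a real eigenvalue in

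$$\Big[-\frac{16\pi^2}{(\tau_P-\tau_I)N^2},\ 0\Big).\tag{6}$$

Matching gives relaxation that is linear in depth. Interneurons that are too fast make it quadratic, while interneurons that are too slow cost an exponential factor in gain.

### 3.5 A single latency difference governs general circuits

Synapses, dendrites, axons and prospective firing all filter signals. To cover these effects we turn the teacher off and let small deviations $x_k$ from the silent state obey, in the Laplace domain,

$$x_k=F(s)\,W_kD_{k-1}x_{k-1}+B_kD_{k+1}\big(H(s)\,x_{k+1}-K(s)\,W_{k+1}D_kx_k\big),\tag{7}$$

with $x_0=0$ and $B_N=0$. The filters $F$, $H$ and $K$ describe the bottom-up, net top-down and lateral paths. We assume they are analytic near the closed right half-plane, real on the real axis, and equal to $1$ at $s=0$. A *mode* is a value of $s$ for which (7) has a nonzero solution.

The excitatory loop through the next area has filter $U=FH$. The mean latency of the inhibitory path exceeds that of this loop by

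$$\Delta=U'(0)-K'(0).$$

We call $U$ *low-pass* if $U'(0)<0$ and $\sup\{|U(s)|:\operatorname{Re}s\ge0,\ |s|\ge r\}<1$ for every $r>0$.

**Theorem 5.** *Let the feedback be adjoint.*

*(a) If $\Delta>0$, there are $C$ and $\vartheta<1$, depending only on the filters, such that every circuit without a positive real mode satisfies $G_{kj}\le C\vartheta^{\,j-k}$.*

*(b) Let $\Delta<0$, let $U$ be low-pass, and let $K$ be bounded on $\operatorname{Re}s\ge0$. There is $\epsilon_0>0$, depending only on the filters, with the following property. If the lateral filter is $U+\epsilon(K-U)$ with $0<\epsilon\le\epsilon_0$, then no circuit with all $G_{k,k+1}\le1$ has a mode with $\operatorname{Re}s\ge0$.*

Speeding up all paths by a common factor leaves the bound in (a) unchanged. Relative timing does matter. Adding a delay $d$ to every connection between areas in (1), with $\tau_N=\tau_P$, gives

$$\Delta=\tau_I-\tau_P-2d.\tag{8}$$

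## 4 Conclusions

Cancelling feedback at equilibrium is not sufficient for deep credit assignment. With adjoint feedback, the cancelling input must also arrive, on average, no later than the input it cancels. In the original model this requires changing one conductance.

The condition is testable. After a small perturbation of pyramidal cells, apical inhibition should have a mean latency no longer than that of the excitation returning from the next area. This is not guaranteed, since inhibition through Martinotti cells builds up with a delay (Silberberg and Markram, 2007). Equation (8) also suggests a reason for the predicting interneurons to be local: they gain the round-trip conduction time.

Some questions remain open. The threshold is exact, but the best decay factor per layer on the slow side is only located between $\theta^2$ and $\theta$. For non-adjoint feedback we have proved the sum rule of Theorem 2 and no exponential bound. For general filters, stability is proved only for small leads and in the linear regime. All results hold the weights fixed, so they concern the signals available to plasticity and not the convergence of learning.

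## References

Bengio, Y., Simard, P., and Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 5.

Faye, G., Fouilhé, G., and VanRullen, R. (2023). Mathematical derivation of wave propagation properties in hierarchical neural networks with predictive coding feedback dynamics. arXiv:2304.05676.

Goemaere, C., et al. (2025). ePC: Fast and deep predictive coding in digital simulation. arXiv:2505.20137.

Greedy, W., Zhu, H. W., Pemberton, J., Mellor, J., and Costa, R. P. (2022). Single-phase deep learning in cortico-cortical networks. arXiv:2206.11769.

Haider, P., et al. (2021). Latent Equilibrium: A unified learning theory for arbitrarily fast computation with arbitrarily slow neurons. arXiv:2110.14549.

Innocenti, F. (2026). Analog-friendly predictive coding without activation derivatives. arXiv:2609.32350.

Kadmon, J., Timcheck, J., and Ganguli, S. (2020). Predictive coding in balanced neural networks with noise, chaos and delays. arXiv:2006.14178.

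Lee, J. D., et al. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176.

Max, K., et al. (2024). Learning efficient backprojections across cortical hierarchies in real time. arXiv:2212.10249.

Sacramento, J., Costa, R. P., Bengio, Y., and Senn, W. (2018). Dendritic cortical microcircuits approximate the backpropagation algorithm. arXiv:1810.11393.

Seely, J., and Gould, J. (2026). Augmented Lagrangian predictive coding. Preprint.

Seung, H. S., Richardson, T. J., Lagarias, J. C., and Hopfield, J. J. (1998). Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. *Advances in Neural Information Processing Systems*, 10.

Silberberg, G., and Markram, H. (2007). Disynaptic inhibition between neocortical pyramidal cells mediated by Martinotti cells. *Neuron*, 53.

Sz.-Nagy, B., and Foias, C. (1970). *Harmonic Analysis of Operators on Hilbert Space*. North-Holland.

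Tisseur, F., and Meerbergen, K. (2001). The quadratic eigenvalue problem. *SIAM Review*, 43.

Wang, X., and Benning, M. (2023). Lifted Bregman training of neural networks. *Journal of Machine Learning Research*, 24.

Whittington, J. C. R., and Bogacz, R. (2019). Theories of error back-propagation in the brain. *Trends in Cognitive Sciences*, 23.

Wilson, H. R., and Cowan, J. D. (1972). Excitatory and inhibitory interactions in localized populations of model neurons. *Biophysical Journal*, 12.

## Supplementary Material

### Supplementary analysis

Vectors without a layer index are stacked over $k=1,\dots,N$. Vector norms are Euclidean and matrix norms are spectral. We write $T=\operatorname{diag}(\tau_kI)$, and $\Pi$ for the projection onto the output layer, in which $y$ is placed.

**Linearization.** Define block shifts by $(Lx)_k=W_kD_{k-1}x_{k-1}$ and $(Rx)_k=B_kD_{k+1}x_{k+1}$, with $(Lx)_1=(Rx)_N=0$. Put

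$$z=1+\tau_Is,\qquad \tilde z=1+(1-\lambda)\tau_Is.$$

Let $xe^{st}$ and $\delta e^{st}$ be small deviations of $u$ and $(1+\gamma)(u-q)$ from the silent state. Equations (1) and (2) give

$$(I+sT+\nu\Pi-L)x=R\delta,\qquad \tilde z\,\delta=(z-L)x.$$

Eliminating $\delta$, the characteristic polynomial of the Jacobian is a nonzero multiple of $\det P(s)$, where

$$P(s)=(\tilde z-R)(z-L)+\tilde z\,\big[s(T-\tau_I)+\nu\Pi\big].\tag{9}$$

If the feedback is adjoint, we conjugate by $\operatorname{diag}(M_k^{1/2})$, which commutes with $T$ and $\Pi$. By (4), in these coordinates $R=L^T$, and $G_{kj}$ is the squared norm of $L^{j-k}$ restricted to layer $k$. We use these coordinates in the proofs of Theorems 1, 3 and 5 and of (6).

Conjugation by $\operatorname{diag}(w^kI)$ replaces $(L,L^T)$ by $(wL,L^T/w)$. For real $s>-1/\tau_I$, take $w=\sqrt{z/\tilde z}$ and $\zeta=\sqrt{z\tilde z}$. This shows that $P(s)$ is similar to the real symmetric matrix

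$$S(s)=(\zeta-L)^T(\zeta-L)+\tilde z\,\big[s(T-\tau_I)+\nu\Pi\big].\tag{10}$$

Since $L$ is nilpotent, $S(0)$ is positive definite. By continuity, $S(s)$ stays positive definite as $s$ moves from $0$ along the real axis, until $s$ reaches an eigenvalue of the Jacobian.

**A positivity lemma.** *For $a>b>0$, let*
$$Q(x)=\langle(I-aL)x,(I-bL)x\rangle,\qquad C_0=\Big(\frac{2a}{a-b}\Big)^2,\qquad \vartheta=a^{-2}.$$

*(i) If $Q$ is positive definite, then $G_{ik}<C_0\vartheta^{k-i}$ for all $i<k$.*

*(ii) If $Q$ is positive definite on $\{x_N=0\}$ and $ab\le1<a$, then $G_{ij}\le C(a,b)\,\Gamma^2\vartheta^{j-i}$ for all $i<j\le N$.*

*Proof.* Take a unit vector $p$ in layer $i$ and put $A_l=|L^{l-i}p|^2$. The vectors $L^{l-i}p$ lie in different layers. For $x=\sum_{l\ge i}c_lL^{l-i}p$, with $c_{i-1}=0$, we therefore have

$$Q(x)=\sum_{l=i}^N A_l\,(c_l-ac_{l-1})(c_l-bc_{l-1}).$$

Let $\rho=(a+b)/2$. Choose $c_l=a^{l-i}$ for $i\le l<k$, then $c_k=\rho c_{k-1}$, and $c_l=bc_{l-1}$ for $l>k$. Only the terms $l=i$ and $l=k$ survive, so

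$$Q(x)=1-\tfrac14(a-b)^2a^{2(k-1-i)}A_k.$$

Positivity, applied to a vector $p$ that maximizes $A_k$, proves (i).

For (ii), take $i<k<j\le N$ and change $c_l$ to zero for $l\ge j$. Now $x_N=0$, and $Q(x)$ gains the single term
$$ab\,c_{j-1}^2A_j=ab\,\rho^2a^{2(k-1-i)}b^{2(j-1-k)}A_j.$$
Positivity and $b\le1/a$ give

$$A_k\le C_1\big(\vartheta^{k-i}+\vartheta^{j-k}A_j\big),\qquad C_1=C_0\max(1,\rho^2).$$

Choose $p$ with $A_j=G_{ij}$, and note that $A_j\le\Gamma A_k$. Let $\ell$ be the least integer with $C_1\Gamma\vartheta^\ell\le1/2$. Since $C_1,\Gamma\ge1$, we have $\ell\ge1$, and minimality gives $\vartheta^{-\ell}\le2C_1\Gamma/\vartheta$.

If $j-i>\ell$, take $k=j-\ell$ and absorb the term in $A_j$ to obtain $A_j\le2C_1\Gamma\vartheta^{j-i-\ell}$. If $j-i\le\ell$, the same inequality holds because $A_j\le\Gamma$. Hence $G_{ij}\le4C_1^2\Gamma^2\vartheta^{j-i-1}$. ∎

**Slow interneurons (Theorem 1).** Stability makes $S(s)$ positive definite for all $s>0$. Put $\kappa^2=\tilde zs(\tau_I-\tau_P)$ with $\kappa>0$, so that $\zeta^2-\kappa^2=\tilde z(1+\tau_Ps)>1$. Set $a=1/(\zeta-\kappa)$ and $b=1/(\zeta+\kappa)$. Then $ab<1$, and for $x_N=0$,

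$$x^TS(s)x=|(\zeta-L)x|^2-\kappa^2|x|^2=(\zeta^2-\kappa^2)\,Q(x).\tag{11}$$

Let $\eta=m/(2-\lambda)\in(0,1)$ and choose $\tau_Is=\eta/(1-\eta)$. Then

$$z=\frac1{1-\eta},\qquad \tilde z=\frac{1-\lambda\eta}{1-\eta},\qquad \frac{\kappa^2}{\zeta^2}=\eta\Big(1-\frac{\tau_P}{\tau_I}\Big)=m^2.$$

It follows that $C_0=(1+\zeta/\kappa)^2=(1+1/m)^2$ and

$$\vartheta=\zeta^2(1-m)^2=(1-m)\,\frac{(1-\lambda\eta)\,(1-(2-\lambda)\eta)}{(1-\eta)^2}\le\theta.$$

The last step is the inequality of arithmetic and geometric means. Part (ii) of the lemma now proves (b).

For (a), take any nonzero vector on the hidden layers and extend it by $x_N=(Lx)_N/\zeta$. The output component of $(\zeta-L)x$ vanishes. The remaining output term in (10) is $\tilde zs(\tau_N-\tau_I)|x_N|^2\le0$. So the form $Q$ built from the hidden layers alone is positive definite, and part (i) applies. ∎

**Failure to settle.** At an equilibrium of (1), $(1+\gamma)(u_k-q_k)=u_k-f_k=v_k$. If $\nu=0$, downward induction from $v_N=0$ shows that all $v_k$ vanish. The silent state is thus the only equilibrium, and the only possible limit of a trajectory.

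We use the following result (Lee et al., 2019). For a $C^1$ map with everywhere invertible derivative, the set of points converging to a fixed point whose derivative has an eigenvalue of modulus greater than one has measure zero. Our vector field is $C^1$ and globally Lipschitz, so this applies to its time-one map whenever the silent state is unstable.

**The sum rule (Theorem 2).** When $\nu=0$ and $\tau_N=\tau_I$, the subspace $u_N=q_N$ is invariant, and on it the hidden layers evolve autonomously. Restrict $L$ and $R$ to the hidden layers. By (9), the roots $s_i$ of

$$\chi(s)=\det\big[(\tilde z-R)(z-L)-\tilde zs(\tau_I-\tau_P)\big]$$

are eigenvalues of the Jacobian. We have $\chi(0)=1$, so stability gives $\chi'(0)=-\sum_i\operatorname{Re}(1/s_i)\ge0$. Both $(I-L)^{-1}$ and $(I-R)^{-1}$ have trace $n$. Jacobi's formula therefore gives

$$\chi'(0)=(2-\lambda)\tau_In-(\tau_I-\tau_P)\operatorname{tr}\big[(I-L)^{-1}(I-R)^{-1}\big].$$

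The last trace equals $\sum_{l\ge0}\operatorname{tr}(L^lR^l)=\sum_{k\le j}\operatorname{tr}\Omega_{kj}$. ∎

**Stability at every depth (Theorem 3).** We use the standard argument for damped quadratic pencils (Tisseur and Meerbergen, 2001). Expand $P(s)=s^2P_2+sP_1+P_0$, where

$$P_2=(1-\lambda)\tau_IT,\qquad P_0=(I-L)^T(I-L)+\nu\Pi,$$
$$P_1=T+(1-\lambda)\tau_I(I+\nu\Pi-L)-\tau_IL^T.$$

For a complex unit vector $x$, the hypothesis gives $|x^*Lx|\le\theta\sum_k|x_k||x_{k-1}|<\theta$. By (3),

$$\operatorname{Re}x^*P_1x>\tau_P+(1-\lambda)\tau_I-(2-\lambda)\tau_I\theta=0.$$

Suppose $P(s)x=0$. Then $s\ne0$, because $P_0$ is positive definite. Dividing $x^*P(s)x=0$ by $s$ and taking real parts yields

$$\big(x^*P_2x+|s|^{-2}x^*P_0x\big)\operatorname{Re}s=-\operatorname{Re}x^*P_1x<0.\qquad∎$$

**Global convergence with fast interneurons (Theorem 4a).** Let $W$ be the block shift with blocks $W_2,\dots,W_N$, so that $\|W\|\le1$. Put

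$$r=\phi(u),\qquad \varepsilon=u-f,\qquad h=f-q,\qquad X=(\varepsilon,h).$$

Write $\phi(u)-\phi(q)=\bar D(\varepsilon+h)$, with $\bar D$ the diagonal matrix of secant slopes, and let $\hat D=\operatorname{diag}\phi'(u)$. The dynamics become

$$\begin{aligned}
T\dot u&=-\varepsilon+W^T\bar D(\varepsilon+h)+\iota,\\
\dot\varepsilon&=(I-W\hat D)\dot u,\\
\dot h&=W\hat D\dot u-\big(h+\gamma(\varepsilon+h)\big)/\tau_I,
\end{aligned}\tag{12}$$

where $\iota=\nu\Pi(y-u)+\gamma W^T\bar D(\varepsilon+h)$. Let $\iota^-=\nu\Pi(y-u^-)$, so that $|\iota^-|\le\nu$. Since $|u_k-u_k^-|\le|\varepsilon_k|+|u_{k-1}-u_{k-1}^-|$,

$$|u_k-u_k^-|\le\sqrt N|X|,\qquad |\iota-\iota^-|\le C\nu\sqrt N|X|.\tag{13}$$

*Step 1: a Lyapunov function.* Let $\Phi'=\phi$, and define

$$\mathcal D(f,u)=\sum_i\big[\Phi(f_i)-\Phi(u_i)-\phi(u_i)(f_i-u_i)\big],\qquad V=\mathcal D(f,u)-\mathcal D(f,q)+|h|^2.$$

With $\alpha=\inf\phi'$, Taylor's theorem gives $\frac\alpha2|X|^2\le V\le|X|^2$. Using $\dot f=W\dot r$,

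$$\frac{d}{dt}\big[\mathcal D(f,u)-\mathcal D(f,q)\big]=\big\langle\varepsilon-W^T(\phi(u)-\phi(q)),\dot r\big\rangle+\langle h,\phi'(q)\dot q\rangle.$$

The first line of (12) then gives

$$\dot V=\langle\iota-T\dot u,\dot r\rangle+2\langle h,W\dot r\rangle-\langle h,(2-\phi'(q))\dot q\rangle.$$

Since $0<\phi'\le1$ and $\tau_I\dot q=(1+\gamma)h+\gamma\varepsilon$,

$$\dot V\le-\tau_P|\dot r|^2+2|h||\dot r|-\frac{|h|^2}{\tau_I}+|\iota||\dot r|+\frac{2\gamma}{\tau_I}|h||\varepsilon|.$$

The first three terms form a negative definite quadratic form precisely because $\tau_I<\tau_P$. Young's inequality yields

$$\dot V\le-c\big(|\dot r|^2+|h|^2\big)+C\big(|\iota|^2+\gamma^2|X|^2\big).$$

The matrix $W^T\bar D$ has norm at most one and vanishing $N$th power, so $\|(I-W^T\bar D)^{-1}\|\le N$. Solving the first line of (12) for $\varepsilon$ and using $|\dot u|\le|\dot r|/\alpha$ gives $|X|\le CN(|\dot r|+|h|+|\iota|)$. With (13) and $\gamma\le\nu$, we obtain

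$$\dot V\le-cN^{-2}V+C\nu^2NV+C\nu^2.\tag{14}$$

If $\nu N^{3/2}$ is small enough, the first term absorbs the second. Also $|X(0)|\le CE_0$. Hence $|X|\le CN\nu$ for all $t\ge t_1=CN^2\log((2+E_0)/\nu)$.

*Step 2: comparison with a linear system.* In (12), replace $\bar D$ and $\hat D$ by $D=\operatorname{diag}(D_k)$, replace $\iota$ by $\iota^-$, and set $\gamma=0$. The resulting affine system has the equilibrium

$$h=0,\qquad \varepsilon=(I-W^TD)^{-1}\iota^-=\nu e.$$

Its homogeneous part is (12) with $\nu=\gamma=0$ and linear transfer functions $\phi_i(u)=D_{ii}u$. The derivation of (14) allows a different transfer function for each neuron. The propagator therefore has norm at most $Ce^{-ct/N^2}$.

For $t\ge t_1$, (13) shows that every coordinate of $u$, $q$ and $f$ is within $CN^{3/2}\nu$ of its feedforward value. The same bound holds for $\|\bar D-D\|$ and $\|\hat D-D\|$, and $|\dot u|\le CN\nu$. The replacements thus change $\dot X$ by at most $CN^{5/2}\nu^2$. Variation of constants gives

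$$|\varepsilon-\nu e|\le CN\nu\,e^{-c(t-t_1)/N^2}+CN^{9/2}\nu^2.$$

After a further time $CN^2\log(2/\nu)$, the second term dominates. Finally, $\phi(u_k)-\phi(f_k)$ equals $\varepsilon_k$ multiplied by secant slopes that lie within $CN^{3/2}\nu$ of $D_k$. This proves the claim. ∎

**Global convergence with matched interneurons (Theorem 4b).** Write $\tau$ for the common time constant, and let $\delta_k=(1+\gamma)(u_k-q_k)$. Subtracting the equations in (1) cancels the basal input:

$$\frac{\tau}{1+\gamma}\dot\delta_k=-\delta_k+v_k.\tag{15}$$

Put $d_k=|\delta_k|$, $x_k=|u_k-u_k^-|$, $x_0=0$ and $d_{N+1}=\nu(1+x_N)$. Then $|v_k|\le d_{k+1}$. In the sense of upper right derivatives,

$$\frac\tau{1+\gamma}\dot d_k\le-d_k+d_{k+1},\qquad \tau\dot x_k\le-x_k+x_{k-1}+d_{k+1}.$$

All off-diagonal couplings are nonnegative, so the comparison principle applies. Let $p=1+1/N$ and $Z(t)=Z_0e^{-t/((N+1)\tau)}$, so that $\tau\dot Z+Z=Z/p$. The functions

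$$\bar d_k=2\nu+p^{N+1-k}Z,\qquad \bar x_k=k\,(2\nu+p^{N+k}Z)$$

satisfy the reverse inequalities. At $k=N$ this uses $\nu(1+\bar x_N)\le2\nu+Z$, which follows from $8N\nu\le1$ and $p^{2N}<8$. Take $Z_0\le CE_0$ large enough to dominate the initial values. After time $CN\log((2+E_0)/\nu)$ we have $d_k\le3\nu$ and $x_k\le3N\nu$.

The same comparison gives a cascade estimate. Suppose $w_0=0$ and $\tau'\dot w_l\le-w_l+w_{l-1}+\sigma$ for $1\le l\le N$, where $0<\tau'\le\tau$ and $\sigma\ge0$. Then $w_l\le l\sigma+p^lZ$, with $Z_0=\max_lw_l(0)$. We apply this twice, each time waiting a further $CN\log(2/\nu)$.

First, the bounds on $d_k$, $x_k$ and $\phi''$ give

$$|v_N-\nu e_N|\le3N\nu^2,\qquad |v_k-\nu e_k|\le|\delta_{k+1}-\nu e_{k+1}|+CN\nu^2.$$

By (15), the quantities $|\delta_k-\nu e_k|$ form a downward cascade with $\sigma=CN\nu^2$. They fall below $CN^2\nu^2$, and so do the $|v_k-\nu e_k|$.

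Second, define $u_k^*=W_k\phi(u_{k-1}^*)+\nu e_k$ with $u_0^*=u_0$. The quantities $|u_k-u_k^*|$ form an upward cascade with $\sigma=CN^2\nu^2$, and fall below $CN^3\nu^2$. Therefore

$$|u_k-f_k-\nu e_k|\le|u_k-u_k^*|+|u_{k-1}-u_{k-1}^*|\le CN^3\nu^2.$$

The secant slopes between $u_k$ and $f_k$ lie within $CN\nu$ of $D_k$, and $|e_k|\le1$. The claim follows. ∎

**The slow mode (6).** Choose a unit vector $p$ in layer 1 that attains $G_{1N}$. Then $\frac12\le|L^{l-1}p|^2\le1$ for $1\le l\le N$. Put

$$x=\sum_{l=1}^N\sin(\pi l/N)\,L^{l-1}p,$$

so that $x_N=0$. The squared increments of this sine sequence, starting from $l=0$, sum to $4\sin^2(\pi/2N)$ times the sum of its squares. Hence $|(I-L)x|\le\omega|x|$, with $\omega=\sqrt2\pi/N$.

Take $s=-8\omega^2/(\tau_P-\tau_I)$. For large $N$ we have $\tau_I|s|\le\min(\omega,\frac12)$, so $\tilde z\ge\frac12$ and $|1-\zeta|\le\omega$. By (10),

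$$x^TS(s)x\le(4\omega^2-4\omega^2)|x|^2=0.$$

Thus $S$ is singular somewhere in $[s,0)$. ∎

**General filters (Theorem 5).** The modes are the zeros of $\det(I-FL-HL^T+KL^TL)$. Let $\rho$ be either square root of $U=FH$. By the diagonal conjugation used for (10), this determinant equals that of

$$\hat S(s)=I-\rho\,(L+L^T)+KL^TL.$$

The identity extends to $FH=0$ by continuity. At $s=0$, with $\rho=1$, the matrix is $(I-L)^T(I-L)$ and is positive definite.

(a) For small $s>0$ we have $0<K<U$. If there is no positive real mode, $\hat S(s)$ remains positive definite, with $\rho=\sqrt U>0$. Its quadratic form is $Q$ with $a,b=\rho\pm\sqrt{U-K}$. Since $a=1+\sqrt{\Delta s}+O(s)$, we can fix $s$, depending only on the filters, so that $a>1$. Part (i) of the lemma applies.

(b) Suppose $s\ne0$ is a mode with $\operatorname{Re}s\ge0$. Let $x$ be a unit null vector of $\hat S(s)$, formed with the lateral filter $U+\epsilon(K-U)$. Put $\xi=\operatorname{Re}x^*Lx$ and $\mu=|Lx|$, so that $|\xi|\le\mu\le1$. Then

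$$1-2\rho\xi+\rho^2\mu^2+\epsilon\mu^2(K-U)=0.\tag{16}$$

Near zero, choose the branch with $\rho(0)=1$. The functions $1/\rho$ and $(K-U)/\rho$ are analytic and real on the real axis. Their derivatives at zero, $-U'(0)/2$ and $-\Delta$, are positive. On some disc $|s|\le r$, their imaginary parts therefore have the sign of $\operatorname{Im}s$. Shrinking $r$, we may also assume $K\ge U$ on $[0,r]$.

If $|s|\le r$, divide (16) by $\rho$ and take imaginary parts:

$$(1-\mu^2|\rho|^2)\operatorname{Im}\frac1\rho+\epsilon\mu^2\operatorname{Im}\frac{K-U}\rho=0.$$

Since $|\rho|<1$, this forces $s$ to be real. The left side of (16) is then at least $(1-\rho\mu)^2>0$, a contradiction.

If $|s|\ge r$, then $|\rho|\le\rho_0<1$ for a constant $\rho_0$. With $w=\xi+i\sqrt{\mu^2-\xi^2}$,

$$|1-2\rho\xi+\rho^2\mu^2|=|1-\rho w|\,|1-\rho\bar w|\ge(1-\rho_0)^2.$$

This contradicts (16) once $\epsilon_0\sup|K-U|<(1-\rho_0)^2$. ∎

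**Conduction delays (8).** Delay the bottom-up, top-down and nudging connections in (1) by $d$. Linearizing and eliminating the interneurons as before gives (7) with

$$F=\frac{e^{-ds}}{1+\tau_Ps},\qquad H=\frac{z}{\tilde z}\,F,\qquad K=\frac1{\tilde z\,(1+\tau_Ps)}.$$

Hence $U/K=e^{-2ds}(1+\tau_Is)/(1+\tau_Ps)$, whose derivative at zero is $\Delta=\tau_I-\tau_P-2d$. ∎
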